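# ESTIMATION OF DERIVATIVES FOR SEPARABLE MODELS OF UNKNOWN STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable production function combines its $d$ inputs in nested groups. Let $r$ be the largest number of arguments of a non-additive aggregator, with $r=1$ if every aggregator is additive up to transformations. We construct an estimator that is given neither the nesting nor $r$. It estimates the regression function and its derivatives of order $\nu<s$, uniformly on an interior cube, at the minimax rate $(\log n/n)^{(s-\nu)/(2s+r)}$. We assume that $d$ is fixed, that the regression function has Hölder smoothness $s>1$ and marginal products bounded away from zero, that the errors are sub-Gaussian, and that the design is bounded below on a cube. The estimator uses $s$ and the bounds in these assumptions. It needs no smoothness of the design and no relation between $s$ and $d$, and it is computable in time polynomial in $n$. It also adapts to approximate separability. The method extends marginal integration from additivity to the nonlinear closure conditions of Leontief and Thomsen.

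*Keywords:* Derivative Estimation, Weak Separability, Marginal Integration, Structural Adaptation, Production Function.

## 1. Introduction.

A separable regression model builds $m(x)=E(Y\mid X=x)$ from functions of few variables, as in

$$m(x)=F\Big(g(x_1,x_2),\;G\big(f_3(x_3)+f_4(x_4)+f_5(x_5)\big)\Big).\tag{1}$$

In general the inputs are the leaves of a tree, each occurring once. Every other node carries an unknown function, strictly increasing in each argument. A node is *additive* if its function has the form $G(\sum_c f_c(y_c))$ with $G$ and the $f_c$ strictly increasing, and *free* otherwise. The *order* of the tree is the largest number of arguments at a free node, or one if there is no free node. Thus (1) has order at most two. Such trees are the internal structures of Leontief (1947) and Gorman (1968). The quantities of economic interest are derivatives of $m$ at given input levels, and the tree is seldom known.

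For the additive model Stone (1985) established the one dimensional rate. Linton and Nielsen (1995) proposed marginal integration, and Mammen, Linton and Nielsen (1999) developed smooth backfitting. Severance-Lossin and Sperlich (1999) estimated derivatives by integrating a local polynomial fit, using kernels whose order grows with $d$. Their motivation was separability in production, but they had to fix the outer link and treat each input as its own group. Horowitz (2001) and Jacho-Chávez, Lewbel and Linton (2010) allow an unknown link. Pinkse (2001) applies marginal integration to weak separability with a known grouping.

For nested models the closest results are those of Horowitz and Mammen (2007), Schmidt-Hieber (2020) and Kohler and Langer (2021). They cover more compositions than we do, since they need no monotonicity and allow inputs to be reused. However, their rates are for squared error loss, and their guarantees rest on solving nonconvex least squares problems. Converting such a rate into a uniform one by interpolation brings $d$ back into the exponent. Goldenshluger and Lepski (2009) adapt in the uniform norm to additive multi-index structures in white noise, each of which is a linear model once its directions are fixed.

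This paper makes three contributions. All assume $s>1$, marginal products bounded away from zero, sub-Gaussian errors and a design bounded below, and all concern interior points.

First, for every tree of order $r$ we obtain the $r$ dimensional rate for $m$ and its derivatives, both uniformly and at a point (Theorems 1 and 2). These rates are optimal (Theorem 4). Second, the uniform rate is attained without knowledge of the tree or of $r$. This holds uniformly over the model, including functions arbitrarily close to several incompatible trees (Theorem 3). Third, for fixed $d$ the estimator requires only polynomially many convex programs of polynomial size. To our knowledge the uniform rate for general trees is new even if the tree is known and computation is ignored.

The construction starts from a simple fact. Suppose that the marginal rate of substitution between inputs $i$ and $j$ does not depend on input $k$. Two bundles that differ only in $i$ and $j$ and give equal output then continue to do so when input $k$ is changed. This determines $m(x)$ from the values of $m$ around three other points. Each of those points has a coordinate that can be chosen freely and integrated out. After repeating the operation, only $r$ coordinates remain to be smoothed. For additive $m$ this is marginal integration. In general the relation is nonlinear, and we linearize it at a preliminary estimate.

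Several tools are borrowed. Recovering a value from a random instance of an identity is the self-correction idea of Blum, Luby and Rubinfeld (1993). The weights in our basic step follow Donoho (1994) and Juditsky and Nemirovski (2020). Their existence is proved by a version of the golfing scheme of Gross (2011). Selection uses a tournament as in Devroye and Lugosi (2001), followed by the rule of Lepski (1990).

Section 2 defines the estimator for a given structure, and Section 3 selects the structure. Section 4 discusses production functions and Section 5 concludes. The conditions and all proofs are in the Appendix.

## 2. The Estimator.

We observe i.i.d. pairs with $Y_l=m(X_l)+\epsilon_l$, $l=1,\dots,n$. Let $d\ge2$, $Q=[0,1]^d$ and $Q_\eta=[\eta,1-\eta]^d$ for a fixed $\eta\in(0,1/2)$. Write $\|\cdot\|_B$ for the supremum norm on $B$.

Fix $s>1$ and $L\ge 2d$, and put $\underline s=\lceil s\rceil-1$. The class $\mathcal F$ consists of the functions on $Q$ such that

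- the derivatives of order at most $\underline s$ are bounded by $L$;
- those of order $\underline s$ are Hölder continuous with exponent $s-\underline s$ and constant $L$;
- $\partial_jm\ge1/L$ for every $j$.

Smoothness is required of $m$ only, not of the node functions. Put

$$\delta_r=(\log n/n)^{s/(2s+r)},\qquad \gamma=1-1/s .$$

Fix $\kappa\ge1$. Constants $C,c$, and the sample size from which our statements hold, depend only on $d,s,L,\eta,\kappa$ and the bounds $\sigma,\varphi_0$ in (A1) and (A2).

**2.1. Structures.** We use two kinds of point configuration.

A *quadrilateral of type $ij|k$* is $z=(z_0,z_1,z_2,z_3)$. Here $z_0$ and $z_1$ differ only in coordinates $i$ and $j$. The points $z_2$ and $z_3$ arise from $z_0$ and $z_1$ by giving coordinate $k$ a common new value.

A *hexagon of type $ij$* consists of six points that differ only in coordinates $(i,j)$, where they equal

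$$z_0=(a_1,b_2),\ \ z_1=(a_2,b_1),\ \ z_2=(a_1,b_0),\ \ z_3=(a_0,b_1),\ \ z_4=(a_0,b_2),\ \ z_5=(a_2,b_0).$$

Define

$$\operatorname{gap}(g,z)=|g(z_2)-g(z_3)|+|g(z_4)-g(z_5)|.$$

Here and below, terms involving $z_4$ and $z_5$ are omitted for quadrilaterals. A configuration *closes* for $m$ if

$$\operatorname{gap}(m,z)=0\quad\Longrightarrow\quad m(z_0)=m(z_1).\tag{2}$$

For quadrilaterals this is Leontief's condition. For hexagons it is Thomsen's condition, which Debreu (1960) used to characterize additivity.

A *structure $\mathcal S$ of order $r$* assigns to each set $A$ of more than $\max(r,2)$ inputs a subset $S(A)$ with $2\le|S(A)|<|A|$. Its types are all $ij|k$ with distinct $i,j\in S(A)$ and $k\in A\setminus S(A)$. If $r=1$, all hexagon types are included as well.

Let $\mathcal M(\mathcal S)$ be the set of $m\in\mathcal F$ for which every configuration in $Q$ of these types closes. Let $\mathcal M_r$ be the union of these sets over the finitely many structures of order $r$. Then $\mathcal M_1\subset\dots\subset\mathcal M_d=\mathcal F$.

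Every $m\in\mathcal F$ with a tree of order $r$ lies in $\mathcal M_r$. To see this, split the additive nodes into binary additive nodes. If $|A|>\max(r,2)$, the lowest node covering $A$ has a child that covers at least two, but not all, elements of $A$. Take these elements as $S(A)$. Both equalities in (2) then say that the output of this child is unchanged. If $r=1$, then as a function of any two inputs $m$ equals $H(f(a)+g(b))$ with $H$ strictly increasing. Adding the two premises in (2) gives the conclusion.

**2.2. The basic step.** Let $J$ be the least integer with $(1+\gamma)^J\ge d$. Take concentric cubes with equally spaced faces,

$$Q_{\eta/2}=B_{-1}\supset B_0\supset\dots\supset B_{J+1}=Q_\eta .$$

Split the sample into parts $0,\dots,J+1$ of nearly equal size.

Let $\Gamma=Q\cap n^{-1}\mathbb Z^d$, and let $N$ be the tensor product cardinal B-spline of degree $\underline s+1$. The candidates are the functions

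$$g(x)=\sum_{y\in\Gamma}v(y)N\big(n(x-y)\big),\qquad x\in B_{-1},$$

whose coefficients $v$ satisfy the inequalities defining $\mathcal F$, with derivatives replaced by difference quotients of step $1/n$. They form a polytope $\mathcal G$.

Derivatives of $g$ are local averages of these difference quotients. Hence every $g\in\mathcal G$ has $\partial_jg\ge1/L$ and $C^s$ norm at most $C$. The coefficients $v=m|_\Gamma$ give an element $m^\circ\in\mathcal G$ with $\|m^\circ-m\|_{B_{-1}}\le C/n$.

For a preliminary estimate $p\in\mathcal G$, the linearization of (2) is

$$\ell_z(g)=g(z_0)-g(z_1)-\frac{\partial_jp(z_1)}{\partial_jp(z_3)}\{g(z_2)-g(z_3)\}-\frac{\partial_ip(z_1)}{\partial_ip(z_5)}\{g(z_4)-g(z_5)\}.\tag{3}$$

Let $\mathcal C(p,B,e)$ be the polytope of all $g\in\mathcal G$ such that $|\ell_z(g)|\le e$ for every configuration $z$ in $\Gamma\cap B$ that has a type in $\mathcal S$ and satisfies $\operatorname{gap}(p,z)\le n^{-1/2}$.

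Step $t$ takes a polytope $\mathcal C\subset\mathcal G$ and the observations of part $t$ that lie in $B_{t-1}$. Let $\lambda$ be a large constant times $\sqrt{\log n}$. For each $x\in\Gamma\cap B_t$ choose weights $w=w^x$ minimizing

$$b(w)+\lambda|w|,\qquad b(w)=\max_{u\in\mathcal C-\mathcal C}\Big\{u(x)-\sum_lw_lu(X_l)\Big\},\tag{4}$$

where $|w|$ is the Euclidean norm. The output $p_t$ is any element of $\mathcal C$ with

$$\Big|\sum_lw^x_l\{Y_l-p_t(X_l)\}\Big|\le2\lambda|w^x|\qquad\text{for all }x\in\Gamma\cap B_t.\tag{5}$$

Whenever a required element does not exist, here or later, we return a fixed member of $\mathcal G$.

Given a target accuracy $\delta$, step $0$ uses $\mathcal C=\mathcal G$. Step $t=1,\dots,J$ uses

$$\mathcal C=\mathcal C(p_{t-1},B_{t-1},M_te_t),\qquad e_t=\delta+\delta_d^{(1+\gamma)^t},$$

with constants $M_t$ chosen in the proof.

**THEOREM 1.** *Assume (A1)–(A3): sub-Gaussian errors, a design bounded below on $Q$, and $m\in\mathcal F$. Let $\mathcal S$ have order $r$ and let $\delta_r\le\delta\le2\delta_d$. Suppose that $\|m-m^*\|_Q\le\delta$ for some $m^*\in\mathcal M(\mathcal S)$. Then, with probability at least $1-n^{-\kappa}$,*

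$$\|\partial^\beta p_J-\partial^\beta m\|_{B_J}\le C\delta^{1-|\beta|/s}\qquad\text{for all }|\beta|<s.$$

At a single point, one further step removes the logarithm.

**THEOREM 2.** *Assume (A1)–(A3) and $m\in\mathcal M(\mathcal S)$ for a known structure of order $r$. For $x_0\in Q_\eta$ and $|\beta|=\nu<s$ there is an estimator $\hat\theta$ such that, for all $\tau>0$,*

$$P\Big(|\hat\theta-\partial^\beta m(x_0)|>C(1+\tau)\,n^{-\frac{s-\nu}{2s+r}}\Big)\le2e^{-\tau^2/2}+n^{-\kappa}.$$

The constants do not depend on $m$ or on the design. Hence both theorems give confidence sets that are valid uniformly over the model.

## 3. Structure Selection.

Consider the levels $\delta\in\{\delta_1,2\delta_1,4\delta_1,\dots\}$ below $2\delta_d$. For each level, let $r(\delta)$ be the largest $r\le d$ with $\delta_r\le\delta$, and compute $p_J$ for every structure of order $r(\delta)$. These candidates face two tests, both with a large constant $M$.

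First, a candidate $g$ is discarded unless

$$|g(z_0)-g(z_1)|\le M\{\delta+\operatorname{gap}(g,z)\}\tag{6}$$

for all configurations in $\Gamma\cap B_J$ with a type in its own structure.

Second, for two candidates $g,g'$ and a sign $\pm$, let $I$ index the observations of part $J+1$ with $X_l\in B_J$ and $\pm(g-g')(X_l)>3M\delta$. The candidate $g$ is discarded if, for some $g'$ and some sign,

$$\Big|\sum_{l\in I}\{Y_l-g(X_l)\}\Big|>M\delta|I|+\lambda|I|^{1/2}.\tag{7}$$

Let $g_\delta$ be any survivor. The final estimator is $\hat m=g_{\hat\delta}$. Here $\hat\delta$ is the smallest level $\delta$ such that $\|g_\delta-g_{\delta'}\|_{\Gamma\cap Q_\eta}\le M'\delta'$ for all levels $\delta'\ge\delta$, and $M'$ is another large constant.

Put $D_r(m)=\inf_{m^*\in\mathcal M_r}\|m-m^*\|_Q$. The following is our main result.

**THEOREM 3.** *Assume (A1)–(A3). With probability at least $1-n^{-\kappa}$, for all $|\beta|=\nu<s$,*

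$$\|\partial^\beta\hat m-\partial^\beta m\|_{Q_\eta}\le C\min_{1\le r\le d}\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+r}}+D_r(m)\Big\}^{1-\nu/s}.$$

*In particular, if $m$ has a tree of order $r$, the error is at most $C(\log n/n)^{(s-\nu)/(2s+r)}$. For fixed $d$ the estimator is computable in time polynomial in $n$.*

Since $\hat m$ is bounded in $C^s$, the same bound holds in expectation.

The selected structure may be wrong. Test (7) shows only that a survivor agrees with $m$ outside a set of small volume. What makes the rule work is a rigidity property, Lemma 4. Two functions of order $r$ that are close outside a set of volume $\delta^{r/s}$ are close throughout the interior, even if their structures are incompatible.

The rates cannot be improved by knowing the tree and the design.

**THEOREM 4.** *Let $X$ be uniform on $Q$ and let the errors be independent $N(0,\sigma^2)$. Fix a tree of order $r$ with its nodes marked additive or free. Take suprema over the $m\in\mathcal F$ that are compositions along it, with arbitrary increasing functions allowed at the free nodes. For every integer $0\le\nu<s$,*

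$$\inf_{\hat T}\sup_mE\max_{|\beta|=\nu}\|\hat T_\beta-\partial^\beta m\|_{Q_\eta}\ge c\,(\log n/n)^{\frac{s-\nu}{2s+r}}.$$

*At any fixed point of $Q_\eta$ the corresponding lower bound is $c\,n^{-(s-\nu)/(2s+r)}$.*

## 4. Application to Production Function Estimation.

Let $X$ contain the logarithms of the inputs, and let $Y$ be log output. The output elasticities are the $\partial_jm$, and the scale elasticity is their sum. Apart from smoothness, (A3) asks that each elasticity be bounded away from zero on the range of inputs under study.

Theorem 3 estimates the scale elasticity uniformly at rate $(\log n/n)^{(s-1)/(2s+r)}$. With five inputs and $s=3$, the exponent is $2/11$ without restrictions. It is $1/4$ for any nesting in pairs. It is $2/7$ for the strongly separable model $G(\sum_jf_j(x_j))$ with unknown $G$, and for any nesting of such models, including nested CES technologies. The investigator need not choose among these cases. If the structure is known, Theorem 2 gives an interval for the scale elasticity whose length has the same exponent and no logarithmic factor.

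Two of our restrictions cannot simply be dropped. Let $\phi$ be smooth, supported in $(-1,1)$, with $\phi(0)=1$.

- *Interior points.* The functions $\sum_jx_j$ and $\sum_jx_j+ch^s\phi(\sum_jx_j/h)$ both have order one. They differ by $ch^s$ at the corner $x=0$, but differ only on a set of volume at most $h^d$.
- *Positive marginal products.* Without monotonicity, $0$ and $ch^s\phi(|x-x_0|^2/h^2)$ both have the form $G(\sum_j f_j(x_j))$ and are bounded in $C^s$. They differ by $ch^s$ at an interior point $x_0$, and only on a set of volume $O(h^d)$.

In each case the two point argument used for Theorem 4 shows that the value at that point cannot be estimated faster than $n^{-s/(2s+d)}$.

## 5. Conclusion.

Marginal integration does not require additivity. It requires an identity that expresses $m(x)$ through points having a free coordinate, and Leontief's and Thomsen's conditions supply such identities for every separability tree. Under (A1)–(A3), the order of the tree determines the minimax rate for derivatives in the interior, and the uniform rate is attainable without knowing the tree.

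The estimator is a theoretical construction. Its running time is $n^{O(d)}$, its constants are large, and it uses $s$, $L$, $\sigma$ and $\varphi_0$. We have not treated adaptation to $s$, growing $d$, or general compositions in which an input occurs more than once.

## A. Appendix.

We use the following conditions.

- A1: *$E(e^{t\epsilon}\mid X)\le e^{t^2\sigma^2/2}$ for all real $t$.*
- A2: *$P(X\in E)\ge\varphi_0\operatorname{vol}(E)$ for all Borel sets $E\subset Q$, where $\varphi_0>0$.*
- A3: *$m\in\mathcal F$, with $s>1$.*

Observations outside $Q$ are ignored. Distances between points are measured in the maximum norm. The *$A$-slice* through $x$ is the set obtained by varying only the coordinates in $A$. We use the standard interpolation inequality on a cube $B$ of fixed size: if $u$ has bounded $C^s$ norm, then

$$\|\partial^\beta u\|_B\le C\|u\|_B^{1-|\beta|/s},\qquad|\beta|<s.\tag{8}$$

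**Lemma 1.** *Let $m^*\in\mathcal M(\mathcal S)$. Let $z$ be a configuration with a type in $\mathcal S$ that lies in one of the cubes $B=B_t$.*

*(a) $|m^*(z_0)-m^*(z_1)|\le C\operatorname{gap}(m^*,z)$.*

*(b) If $p\in\mathcal G$, $\|p-m^*\|_B\le e$ and $\operatorname{gap}(p,z)\le e$, with $e$ small enough, then $|\ell_z(m^*)|\le Ce^{1+\gamma}$.*

*Proof:* Add $\tau$ to coordinate $j$ of both $z_1$ and $z_3$. For a hexagon, also add $\tau'$ to coordinate $i$ of both $z_1$ and $z_5$. For a quadrilateral put $\tau'=0$. The result is a configuration of the same type.

Suppose $L\operatorname{gap}(m^*,z)\le\eta/2$. By monotonicity we can choose $|\tau|+|\tau'|\le L\operatorname{gap}(m^*,z)$ so that the new configuration lies in $Q$ and has gap zero. With $\mathbf e_j$ the $j$th unit vector, (2) gives

$$m^*(z_2)=m^*(z_3+\tau\mathbf e_j),\quad m^*(z_4)=m^*(z_5+\tau'\mathbf e_i),\quad m^*(z_0)=m^*(z_1+\tau\mathbf e_j+\tau'\mathbf e_i).\tag{9}$$

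This proves (a) for small gaps. For larger gaps (a) follows from $|m^*|\le L$.

In (b) we have $|\tau|+|\tau'|\le Ce$, and (8) gives $\|\nabla p-\nabla m^*\|_B\le Ce^\gamma$. Since $\min(s,2)\ge1+\gamma$, for $y\in B$ and $|v|\le Ce$,

$$m^*(y+v)=m^*(y)+\nabla p(y)\cdot v+O(e^{1+\gamma}).$$

Insert this in (9) and eliminate $\tau$ and $\tau'$. ∎

In the next two lemmas $\mathcal S$ has order $r$, $p\in\mathcal G$ is fixed, $B$ is one of the cubes $B_t$, and $e\ge n^{-1/2}$. We write $\mathcal U=\mathcal C(p,B,e)-\mathcal C(p,B,e)$. For $r=d$ this is $\mathcal G-\mathcal G$. Constants may depend on the fixed number $\rho>0$.

**Lemma 2.** *Let $h\le 2^{-d}\rho$. For every $x$ at distance at least $\rho$ from the complement of $B$ there is a function $\psi_x$, supported within distance $\rho$ of $x$ and measurable jointly with $x$, such that*

$$\|\psi_x\|_1\le C,\qquad\|\psi_x\|_\infty\le Ch^{-r},\qquad\Big|u(x)-\int\psi_xu\Big|\le C(e+h^s)\quad\text{for all }u\in\mathcal U.$$

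*Proof:* We prove the same assertion for integration over the $A$-slice through $x$, by induction on $|A|\ge r$. The radius is halved at each reduction of $A$. For $|A|=r$, use an $r$ dimensional kernel of bandwidth $h$ that reproduces polynomials of degree $\underline s$.

Let $|A|>r$. We construct a random configuration in the slice, with $z_0=x$ and $\operatorname{gap}(p,z)=0$. Let $\theta$ be a small constant times $\rho$.

If $|A|\ge3$, take $i,j\in S(A)$ and $k\in A\setminus S(A)$. Draw new values for coordinates $i$ and $k$ independently and uniformly within $\theta$ of $x_i$ and $x_k$. Choose the new value of coordinate $j$ so that $p(z_3)=p(z_2)$. Then coordinate $i$ of $z_1$ and coordinate $k$ of $z_2$ and $z_3$ are uniformly distributed.

If $|A|=2$, so that $r=1$, write $x=(a_1,b_2)$. Draw $a_0$ and $b_0$ independently and uniformly within $\theta$ of $a_1$ and $b_2$. Solve

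$$p(a_0,b_1)=p(a_1,b_0),\qquad p(a_2,b_0)=p(a_0,b_2)$$

for $b_1$ and $a_2$. Given $b_0$, the map $a_0\mapsto a_2$ is bi-Lipschitz, so $a_2$ has a bounded density. Each of $z_1,\dots,z_5$ has $a_0$, $b_0$ or $a_2$ as a coordinate.

In both cases the equations are solvable because $1/L\le\partial_jp\le C$, and all points lie within $C\theta\le\rho/2$ of $x$. Each $z_q$ with $q\ge1$ has a coordinate $k_q\in A$ with a bounded density.

Round the configuration to $\Gamma$. This preserves its type, and its gap for $p$ becomes at most $C/n\le n^{-1/2}$. The inequality defining $\mathcal C(p,B,e)$ therefore applies. As the functions in $\mathcal U$ are uniformly Lipschitz,

$$\Big|u(x)-\sum_{q\ge1}c_qu(z_q)\Big|\le Ce\qquad\text{for all }u\in\mathcal U,$$

where the $c_q$ are bounded and do not depend on $u$.

Represent $u(z_q)$ by the induction hypothesis on the $(A\setminus\{k_q\})$-slice through $z_q$. Multiply by $c_q$, sum over $q$, and take the expectation over the configuration. This gives a signed measure on the $A$-slice with total variation at most $C$. Given coordinate $k_q$, the $q$th term has density at most $Ch^{-r}$ in the other coordinates, and coordinate $k_q$ itself has a bounded density. So the measure has density at most $Ch^{-r}$. ∎

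The next lemma replaces these integrals by sums over the sample.

**Lemma 3.** *Fix $\kappa'>0$, and let $h\ge n^{-1/(2s+r)}$ be small enough. Let $\pi$ be a signed measure of total variation at most one, supported at distance at least $\rho$ from the complement of $B$. With probability at least $1-n^{-\kappa'}$, the regressors of a given part of the sample that lie in $B$ admit weights such that*

$$|w|^2\le\frac{C}{nh^r},\qquad\Big|\int u\,d\pi-\sum_lw_lu(X_l)\Big|\le C(e+h^s)\quad\text{for all }u\in\mathcal U.$$

*Proof:* Put $\omega=s/(2s+d)$ and $R=\lceil1+3/\omega\rceil$. Note that $h^{-r}/n\le n^{-2\omega}$.

By (A2) the law of $X$ is a mixture giving weight $\varphi_0$ to the uniform law on $Q$. Condition on the mixture labels. Except with exponentially small probability, the part contains any prescribed fixed number of disjoint groups of $n'\ge cn$ independent uniform points. The labels are used only to prove that the weights exist.

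Take $R-1$ groups, and apply Lemma 2 with radius $\rho/R$. Starting from $\pi_0=\pi$, define

$$q_k=\int\psi_x\,\pi_{k-1}(dx),\qquad\mu_k=\frac1{n'}\sum_{\xi\in\text{group }k}q_k(\xi)\,\mathbf 1_\xi,\qquad\pi_k=q_k\,dx-\mu_k,$$

where $\mathbf 1_\xi$ is the unit mass at $\xi$. The supports grow by at most $\rho/R$ at each stage, so $q_1,\dots,q_R$ are well defined and supported in $B$.

Writing $\|\cdot\|$ for total variation, Lemma 2 gives

$$\|q_k\|_1\le C\|\pi_{k-1}\|,\qquad\|q_k\|_\infty\le Ch^{-r}\|\pi_{k-1}\|.$$

Given the earlier groups, $q_{k+1}$ is a centered average of independent elements of $L^2$. Hence, conditionally,

$$E\|q_{k+1}\|_2^2\le\frac1{n'}\int q_k(x)^2\|\psi_x\|_2^2\,dx\le Cn^{-2\omega}\|q_k\|_2^2.$$

Also, $\|\mu_k\|$ has conditional mean $\|q_k\|_1$ and conditional variance at most $\|q_k\|_2^2/n'$. Apply the inequalities of Markov and Chebyshev successively. With probability at least $1-Cn^{-\omega}$, for every $k<R$,

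$$\|\mu_k\|\le C,\qquad\|\pi_k\|\le C,\qquad\|q_{k+1}\|_2^2\le n^{-\omega}\|q_k\|_2^2.$$

Since $\|q_1\|_2^2\le Cn$, it follows that $\|q_R\|_1\le\|q_R\|_2\le C/n$.

For $u\in\mathcal U$, Lemma 2 gives $\int u\,d\pi_{k-1}=\int uq_k+O(e+h^s)$. Moreover $\int uq_k=\int u\,d\mu_k+\int u\,d\pi_k$. Summing over $k$,

$$\int u\,d\pi=\sum_{k<R}\int u\,d\mu_k+\int uq_R+O(e+h^s).$$

Let $w$ be the masses of $\mu_1+\dots+\mu_{R-1}$. The second assertion follows, and

$$|w|^2\le\sum_{k<R}\|q_k\|_\infty\|\mu_k\|/n'\le C/(nh^r).$$

Finally, repeat the construction on a fixed number, larger than $(\kappa'+1)/\omega$, of disjoint collections of groups. One success is enough. ∎

**Lemma 4.** *Let $g,g'\in\mathcal G$ satisfy (6) for structures $\mathcal S$ and $\mathcal S'$ of order $r$, where $\delta_r\le\delta\le2\delta_d$. Suppose that, for a constant $K$,*

$$\operatorname{vol}\{x\in B_J:|g(x)-g'(x)|>K\delta\}\le K\delta^{r/s}.$$

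*Then $\|g-g'\|_{Q_\eta}\le C\delta$, where $C$ may depend on $K$ and $M$.*

*Proof:* Write $\approx$ for equality up to $C\delta$. By rounding, (6) holds with a larger constant for all configurations in the interior of $B_J$. So an approximate premise in (2) gives an approximate conclusion.

Let $Z$ be the set in the hypothesis. We prove the following by induction on $|A|\ge r$, for all fixed $\rho$ and $K'$:

> If $x$ is at distance at least $\rho$ from the complement of $B_J$, and $Z$ meets the $A$-slice through $x$ in $|A|$ dimensional volume at most $K'\delta^{r/s}$, then $g(x)\approx g'(x)$.

The lemma is the case $|A|=d$.

Let $|A|=r$. In the slice, take the cube centered at $x$ of volume $2K'\delta^{r/s}$. On this cube $g-g'$ is within $C\delta$ of its Taylor polynomial. On at least half of the cube that polynomial is therefore $O(\delta)$. A polynomial of fixed degree that is bounded on half the volume of a cube is bounded, up to a constant factor, on the whole cube (Brudnyi and Ganzburg, 1973). Hence $g(x)\approx g'(x)$.

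Now let $|A|>r$, and fix constants $\theta'\ll\theta\ll\rho$. Call a value of coordinate $k\in A$ *good* if the corresponding $(A\setminus\{k\})$-slice, inside the $A$-slice through $x$, meets $Z$ in volume at most $K'\delta^{r/s}/\theta'$. By Fubini's theorem, the values that are not good have measure at most $\theta'$. By induction,

$$g\approx g'\ \text{ at every point of the }A\text{-slice within }\rho/2\text{ of }x\text{ that has a good coordinate.}\tag{10}$$

Free values below are chosen within $\theta$ of the corresponding coordinate of $x$. All resulting points then lie within $C\theta\le\rho/2$ of $x$. For $|A|\ge3$, let $S$ and $S'$ be the subsets assigned to $A$ by the two structures.

*Case 1: $|A|=2$, or one of $S,S'$ contains the other.* The structures share a type in $A$. Draw a configuration of this type as in Lemma 2, with $g$ in place of $p$. Since $\theta'\ll\theta$, with positive probability each $z_q$ with $q\ge1$ has a good coordinate. By (10), $\operatorname{gap}(g',z)\le C\delta$. Therefore

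$$g(x)\approx g(z_1)\approx g'(z_1)\approx g'(x).$$

*Case 2: $S$ and $S'$ are disjoint.* Write $x=(y,v)$, displaying only two coordinates $y$ from $S$ and two coordinates $v$ from $S'$. Choose $\tilde y$ and $\tilde v$, each with a good first coordinate, so that $g(\tilde y,v)=g(x)$ and $g'(y,\tilde v)=g'(x)$. Using (10), and changing one outside coordinate at a time in (6),

$$g(x)=g(\tilde y,v)\approx g'(\tilde y,v)\approx g'(\tilde y,\tilde v)\approx g(\tilde y,\tilde v)\approx g(y,\tilde v)\approx g'(y,\tilde v)=g'(x).$$

*Case 3: $S\setminus S'$, $S\cap S'$ and $S'\setminus S$ are all nonempty.* Display one coordinate from each, in this order, and write $x=(a,b,c)$. By (6), a relation $g(a',b',\cdot)\approx g(a'',b'',\cdot)$ that holds at one value of the last coordinate holds at all of them. The same is true of $g'$ and the first coordinate.

For numbers $b_1,b_2,b_3$ and pairs $\mathbf a=(a',a'')$, $\mathbf c=(c',c'')$, consider the relations

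$$\begin{aligned}
U(\mathbf a)&:\ g(a',b,\cdot)\approx g(a'',b_1,\cdot), & U^+(\mathbf a)&:\ g(a',b_2,\cdot)\approx g(a'',b_3,\cdot),\\
V(\mathbf c)&:\ g'(\cdot,b,c')\approx g'(\cdot,b_2,c''), & V^+(\mathbf c)&:\ g'(\cdot,b_1,c')\approx g'(\cdot,b_3,c'').
\end{aligned}$$

They are the four sides of the square $(\mathbf a,\mathbf c)$ with corners

$$(a',b,c'),\quad(a'',b_1,c'),\quad(a'',b_3,c''),\quad(a',b_2,c'').$$

Going round the square gives two rules. If $g\approx g'$ at all four corners, any three sides imply the fourth. If all four sides hold and $g\approx g'$ at three corners, then $g\approx g'$ at the fourth corner.

Take $\mathbf a_0=(a,a_1)$ and $\mathbf c_0=(c,c_1)$ with $a_1$ and $c_1$ good. Choose $b_1,b_2,b_3$ so that $U(\mathbf a_0)$, $V(\mathbf c_0)$ and $V^+(\mathbf c_0)$ hold.

The equation $g(a',b,c)=g(a'',b_1,c)$ makes $a''$ a bi-Lipschitz function of $a'$. Since $\theta'\ll\theta$, there is a pair $\mathbf a_*$ with both entries good that satisfies $U(\mathbf a_*)$. Likewise there is a pair $\mathbf c_*$ with both entries good that satisfies $V(\mathbf c_*)$.

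By (10), the first rule applies to every square involving $\mathbf a_*$ or $\mathbf c_*$. In turn:

- the square $(\mathbf a_*,\mathbf c_0)$ gives $U^+(\mathbf a_*)$;
- the square $(\mathbf a_*,\mathbf c_*)$ gives $V^+(\mathbf c_*)$;
- the square $(\mathbf a_0,\mathbf c_*)$ gives $U^+(\mathbf a_0)$.

All four sides of $(\mathbf a_0,\mathbf c_0)$ now hold. Its three corners other than $x$ have $a_1$ or $c_1$ as a coordinate. The second rule gives $g(x)\approx g'(x)$. ∎

**Proof of Theorem 1:** We show by induction that $\|p_t-m\|_{B_t}\le Ce_t$, with a constant depending on $t$.

First we check that $m^\circ$ belongs to the polytope of step $t$. For $t=0$ this is clear. For $t\ge1$, the induction hypothesis and Lemma 1(b) give

$$|\ell_z(m^*)|\le Ce_{t-1}^{1+\gamma}\le Ce_t$$

for every configuration constrained in that step. The coefficients in (3) are bounded and $\|m^\circ-m^*\|_{B_{-1}}\le C\delta$. Hence $|\ell_z(m^\circ)|\le Ce_t$. Choose $M_t$ at least as large as this constant.

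Condition on the earlier parts of the sample. Apply Lemma 3 to the unit mass at each $x\in\Gamma\cap B_t$. For $t\ge1$ take $h=\delta^{1/s}$, and for $t=0$ take order $d$ and $h=\delta_d^{1/s}$. Since $\log n/n=\delta_r^{2+r/s}$ for every $r$, the minimum in (4) is at most $Ce_t$.

The weights do not depend on the errors of part $t$. By (A1), $|\sum_lw_l^x\epsilon_l|\le\lambda|w^x|$ for all $x$, with probability at least $1-n^{-\kappa'}$. Here $\kappa'$ can be made as large as we wish through the constant in $\lambda$. Also

$$\Big|\sum_lw^x_l(m-m^\circ)(X_l)\Big|\le Cn^{-1/2}|w^x|\le\lambda|w^x|.$$

So $m^\circ$ satisfies (5), and $p_t$ exists. As $p_t$ and $m^\circ$ both lie in the polytope and satisfy (5),

$$|p_t(x)-m^\circ(x)|\le b(w^x)+4\lambda|w^x|\le Ce_t.$$

The Lipschitz property extends this from the grid to $B_t$. There are only polynomially many exceptional events, so a large $\kappa'$ gives the stated probability.

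Finally, $\delta_d^{\,d}\le\delta_1\le\delta$, so $e_J\le2\delta$. The bounds for the derivatives follow from (8). ∎

**Proof of Theorem 2:** Compute $p_J$ with $\delta=\delta_r$. Put $h=n^{-1/(2s+r)}$ and $\mathcal C=\mathcal C(p_J,B_J,h^s)$. Since $\delta_r^{1+\gamma}+1/n=o(h^s)$, Lemma 1(b) gives $m^\circ\in\mathcal C$ on the event of Theorem 1.

Let $\Lambda$ be a finite difference formula of step $h$ for $\partial^\beta$ at $x_0$ that is exact on polynomials of degree $\underline s$. It is a signed measure of total variation at most $Ch^{-\nu}$, and

$$\Lambda(m^\circ)=\partial^\beta m(x_0)+O(h^{s-\nu}).$$

On the observations of part $J+1$ in $B_J$, minimize $b(w)+|w|$, with $\Lambda(u)$ in place of $u(x)$ in (4). By Lemma 3 and $(nh^r)^{-1/2}=h^s$, the minimum is at most $Ch^{s-\nu}$.

For any $g_0\in\mathcal C$ chosen without using this part, set

$$\hat\theta=\Lambda(g_0)+\sum_lw_l\{Y_l-g_0(X_l)\}.$$

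Then

$$|\hat\theta-\Lambda(m^\circ)|\le b(w)+Cn^{-1/2}|w|+\Big|\sum_lw_l\epsilon_l\Big|,$$

and (A1) completes the proof. ∎

**Proof of Theorem 3:** Let $\delta^*$ be the smallest level that is at least $\min_r\{\delta_r+D_r(m)\}$. The minimum lies in $[\delta_1,\delta_d]$, so $\delta^*$ exists and is at most twice the minimum.

Fix a level $\delta\ge\delta^*$ and put $r=r(\delta)$. The classes $\mathcal M_r$ increase with $r$, so $D_r(m)<\delta$. Apply Theorem 1 with a larger $\kappa$. One candidate $g_*$ satisfies $\|g_*-m\|_{B_J}\le C\delta$. By Lemma 1(a), for $M$ large it satisfies (6), and $\|g_*-m\|_{B_J}\le M\delta$.

Condition on parts $0,\dots,J$. By (A1), with high probability every set $I$ in (7) satisfies $|\sum_I\epsilon_l|\le\lambda|I|^{1/2}$. Then $g_*$ survives.

Let $g$ be any survivor, and take $g'=g_*$ in (7). On $I$ the difference $g-m$ has constant sign and absolute value above $2M\delta$. Hence $M\delta|I|\le2\lambda|I|^{1/2}$, which gives $|I|\le C\log n/\delta^2$.

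By (A2) and the Chernoff bound, with high probability each of the finitely many regions that define a set $I$ has volume at most $C(|I|+\log n)/n$. Therefore

$$\operatorname{vol}\{x\in B_J:|g-g_*|>3M\delta\}\le\frac{C\log n}{n\delta^2}\le C\delta^{r/s}.$$

Lemma 4 now gives $\|g_\delta-m\|_{Q_\eta}\le C_0\delta$ for a constant $C_0$. The exceptional probabilities can be made smaller than any power of $n$, and there are $O(\log n)$ levels. So this bound holds at all levels $\delta\ge\delta^*$ simultaneously.

Take $M'=2C_0$. Then $\hat\delta\le\delta^*$, and so $\|\hat m-g_{\delta^*}\|_{\Gamma\cap Q_\eta}\le M'\delta^*$. It follows that $\|\hat m-m\|_{Q_\eta}\le C\delta^*$, and (8) gives the bounds for the derivatives.

It remains to count operations. There are $O(\log n)$ levels and a bounded number of structures and steps. The numbers of grid points, configurations and inequalities defining each polytope are $n^{O(d)}$. By linear programming duality, (4) is a second order cone program of that size. Solving it to accuracy $1/n$ is enough for the proofs above. Finding $p_t$ is a linear program, and the selection rules are finite comparisons. ∎

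**Proof of Theorem 4:** If $r\ge2$, take a free node with $r$ children, and let $y_c(x)$ be the sum of the inputs below its $c$th child. If $r=1$, let $y_1(x)=x_1$. Choose a smooth $\phi$ supported in $(-1,1)^r$ with $\partial_1^\nu\phi(0)\ne0$.

Take $H\asymp1/h$ points $x^{(q)}$ spaced $3h$ apart on the diagonal of $Q_\eta$, and set

$$m_0(x)=\sum_jx_j,\qquad m_q(x)=m_0(x)+c\,h^s\phi\Big(\frac{y(x)-y(x^{(q)})}{h}\Big).$$

For small $c$ these functions belong to $\mathcal F$. They are compositions along the given tree, with plain sums at all other nodes.

The perturbations have disjoint supports of volume $O(h^r)$. The Kullback–Leibler divergence of each experiment from that of $m_0$ is thus at most $Cc^2nh^{2s+r}$. For an input $j$ that occurs in $y_1$, the derivatives $\partial_j^\nu m_q$ are separated by a constant times $ch^{s-\nu}$ in the uniform norm on $Q_\eta$.

With $h=(\log n/n)^{1/(2s+r)}$ and $c$ small, the divergences are below $(\log H)/10$. Fano's inequality gives the first bound (Tsybakov, 2009, Chapter 2). A single perturbation centered at the given point, with $h=n^{-1/(2s+r)}$, gives the second by the two point inequality. ∎
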